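# Valleys of Inherent Structures Separate Lean 2-layer RBMs from Exponentially Wide RBMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bansal, Anand and Bhattacharyya proposed to explain the need for layering in Restricted Boltzmann Machines (RBMs) by counting *inherent structures*, the local minima of the energy. We show that the *valleys* around these minima separate one hidden layer from two exponentially. We give an explicit set of $n$-bit patterns and a two-layer RBM with $O(n)$ hidden units whose inherent structures are exactly these patterns. In this machine, greedy descent repairs any single flipped bit in polynomial time. A single-layer RBM needs $2^{\Omega(n)}$ hidden units to repair single bits of the same patterns, whether by descent or by one up-down pass. The bound allows arbitrary real weights and uses no complexity assumption.

We also treat arbitrary sets of $k$ patterns. Two layers store them with no spurious minima and with nearest-pattern recall using $O(n+(kn)^{1/3})$ units, and no depth does better. One layer needs $\Omega(k/\log k)$ hidden units.

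## 1 Introduction

An RBM with one hidden layer can approximate every distribution on binary vectors [18]. The case for a second layer must therefore rest on size. Bansal, Anand and Bhattacharyya [1] called a machine *lean* if each layer has $O(n)$ units, where $n$ is the number of visible units. They argued that a lean two-layer machine can do the work of a much wider single layer. Their evidence was an upper estimate of the expected number of inherent structures under Gaussian weights.

Once weights can be chosen, a count of minima cannot show that a second layer is needed. The single-layer machine whose energy is the Hamming distance between $v$ and $h$ already has a minimum above each of the $2^n$ visible vectors. It is useless as a memory, because no minimum attracts a corrupted copy of itself. The formalism of Stillinger and Weber [2] has a second ingredient that detects this defect: the valley of configurations that descend to each minimum.

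We ask two questions. Which valleys can a given architecture produce? How wide must one layer be to produce the valleys of a lean two-layer machine?

The results are the following.

1. We construct a set $S_n$ of $\Theta(2^n/n^5)$ patterns at mutual distance at least 3. A single-layer RBM that corrects one flipped bit in these patterns has $2^{\Omega(n)}$ hidden units, whatever its weights (Theorem 1).
2. We show that descent in a two-layer RBM can run a looping program, under every order of updates and with no spurious minima (Theorem 2). Hence lean two-layer machines correct single errors in $S_n$ (Theorem 3).
3. We determine, up to a constant factor, the number of units needed to store $k$ arbitrary patterns with nearest-pattern recall (Theorem 4). Two hidden layers attain the optimum over all depths. A lean machine stores any $n^2$ patterns, for which one layer can need $\Omega(n^2/\log n)$ hidden units.

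## 2 Model Definition and Notations

A machine $\mathrm{RBM}_{n,m_1,m_2}$ has visible units $v\in\{0,1\}^n$, hidden layers $h\in\{0,1\}^{m_1}$ and $g\in\{0,1\}^{m_2}$, and energy
$$E(v,h,g)=-a^Tv-b^Th-c^Tg-v^TWh-h^TW'g .$$
A state has probability proportional to $e^{-E}$. All parameters are arbitrary real numbers. The single-layer machine $\mathrm{RBM}_{n,m}$ is the case $m_2=0$.

The *field* of a unit is its bias plus the weighted sum of its neighbours. Flipping a unit with value $y$ and field $f$ changes the energy by $(2y-1)f$. The unit is *unstable* if this change is negative. We write $d_H$ for Hamming distance, $e_J$ for the indicator vector of a set $J$, and $\oplus$ for addition modulo 2.

**Definition 1 (Inherent structures).** An inherent structure is a state at which every single flip strictly raises the energy. A machine *stores* $S\subseteq\{0,1\}^n$ if taking visible parts is a bijection from its inherent structures to $S$.

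**Definition 2 (Reconstruction).** Let $\mathrm{up}(v)$ minimize the energy over all hidden units with $v$ fixed. The machine *reconstructs $s$ from $v$* if, for every such minimizer, $s$ is the unique minimizer over the visible units. We then write $\mathrm{down}(\mathrm{up}(v))=s$.

For one layer, the case $s=v$ is the perfect reconstruction studied in [1, 19].

**Definition 3 (Valleys).** A *descent* flips unstable units one at a time, in any order, until none is left. A *cue state* of $v$ has visible part $v$, has $g=0$, and has an $h$ that minimizes the energy given these. We say that $v$ lies in the *valley* of $s$ if every descent from every cue state of $v$ ends with visible part $s$.

## 3 Problem Statement

Let $S$ be a set of patterns. In [1] a valley is modelled by the Hamming ball of radius one around a minimum. We take this smallest nontrivial valley as a requirement.

- A machine *corrects single errors by descent* if $v$ lies in the valley of $s$ whenever $s\in S$ and $d_H(v,s)\le1$.
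- It *corrects single errors by reconstruction* if it reconstructs $s$ from every such $v$.
- It has *perfect recall* if, for every $v\in\{0,1\}^n$, every descent from a cue state of $v$ ends at a pattern nearest to $v$.

We want the least number of hidden units for these tasks, with one layer and with two.

### 3.1 Related Work

Martens et al. [3] proved an exponential lower bound for RBMs that represent an inner-product distribution, assuming a bound on the weights. Gao and Duan [4] separated deep from shallow machines assuming that the polynomial hierarchy does not collapse. The separations of Reinhart and De les Coves [5] each use one of these two kinds of assumption.

Unrestricted weights are a known obstacle. Each bit of $\mathrm{down}(\mathrm{up}(v))$ in a single-layer RBM is computed by a depth-two threshold circuit. The published unconditional lower bounds for such circuits are polynomial [6, 7]. Tomar [7] obtains exponential bounds for exact sums of threshold gates, conditionally on a theorem about tensor spectra. Our argument avoids the obstacle by using the symmetry of the weights across all the output bits together. To our knowledge it gives the first unconditional superpolynomial separation between one and two hidden layers for reconstruction or retrieval. Unlike [3–5], it does not concern approximation of the visible marginal.

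Two tools in the lower bound are classical. One is the correlation method of Hajnal et al. [8]. The other is the removal of a threshold function by deleting a few rows and columns, used for linear decision trees and lists in [9, 10].

Symmetric networks with hidden units can simulate general computations [11], also asynchronously [12], and with linear overhead under parallel updates [13]. Theorem 2 borrows from this work the idea of a clock with growing weights. It obtains linear overhead, arbitrary update order, a bipartite graph and control of all minima together.

Dense associative memories spend one hidden unit per pattern [16]. Chaudhuri and Fiete [17] obtain exponentially many robust states with linearly many units, but the states form an expander code and cannot be prescribed. The cubic counting bound in Theorem 4 goes back to Abu-Mostafa and St. Jacques [14]. Packing many bits into one weight is the bit-extraction idea of [15].

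## 4 A pattern set with interlocking valleys

Let $n=2\ell+1$ be large and fix a prime $p$ with $n<p\le2n$. On the face $v_n=0$ write $x_t=v_{2t-1}$ and $y_t=v_{2t}$ for $1\le t\le\ell$. Define the checksums
$$c_d(x,y)=\sum_{t=1}^{\ell}t^d\,(x_t+2y_t+x_ty_t)\bmod p,\qquad d=1,\dots,7 .$$
For $1\le i\le2\ell$, let $U_i$ be the set of points of this face with
$$c_1=\dots=c_6=0,\qquad c_7=i .$$

For each $i$ we partition the coordinates into sets $J(i,0),\dots,J(i,\ell)$. Put $J(i,0)=\{i\}$. For $t\ge1$ let $J(i,t)$ be the pair $\{2t-1,2t\}$, with $i$ replaced by $n$ if $i$ belongs to it. The patterns are
$$S_n=\{\,u\oplus e_{J(i,t)}:\ 1\le i\le2\ell,\ u\in U_i,\ 0\le t\le\ell\,\}.$$
A point $u\in U_i$ is one flip away from the pattern $u\oplus e_i$. Flipping any other coordinate of $u$ leads next to a different pattern.

**Lemma 1.** *Distinct triples $(i,u,t)$ give patterns at distance at least 3. Moreover, there is a system of $O(n)$ linear equations in $v$ and $O(n)$ further binary variables that has exactly one solution if $v\in S_n$ and none otherwise. Its coefficients are integers of polynomial size.*

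*Proof.* See Supplementary material, Section B.

We call this solution the *certificate* of the pattern.

Let $\mu$ be the uniform measure on the face $v_n=0$, and put $\nu_i(A)=p^7\mu(A\cap U_i)$. A *rectangle* is a set $\{(x,y):x\in X,\ y\in Y\}$. A *halfspace* is a set defined by one strict or weak linear inequality.

**Lemma 2.** *There is $\eta=2^{-\Omega(n)}$ such that, for every $i$, every rectangle $R$ and every halfspace $H$,*
$$|\nu_i(R\cap H)-\mu(R\cap H)|\le\eta .$$

*Proof.* See Supplementary material, Section C.

In particular $|U_i|=(1+o(1))4^\ell/p^7$, so $|S_n|=\Theta(2^n/n^5)$.

## 5 Valleys of $\mathrm{RBM}_{n,m}$ and the need for a second layer

### 5.1 A single layer pushes outward

A hidden unit writes to the visible layer with the same weights that it reads with. After a change of the visible biases, each active hidden unit therefore pushes $v$ away from the centre of the cube. Large weights may cancel in any one coordinate, but they cannot cancel in this radial direction. Correcting an error requires an inward push in the erroneous coordinate. By Lemma 2, a small machine cannot concentrate its inward pushes on the sets $U_i$.

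**Lemma 3.** *In an $\mathrm{RBM}_{n,m}$, let $h(v)$ turn on exactly the hidden units with positive field. Suppose that visible unit $i$ is unstable at $(u,h(u))$ for every $i\le2\ell$ and every $u\in U_i$. Then $m\ge\frac1{16}(n\eta)^{-1/3}$.*

*Proof.* See Supplementary material, Section D.

### 5.2 Exponential width is necessary

**Theorem 1 (Single-layer lower bound).** *There is $c>0$ such that the following holds for all large odd $n$. If an $\mathrm{RBM}_{n,m}$ with arbitrary real parameters corrects single errors in $S_n$, by descent or by reconstruction, then $m\ge2^{cn}$.*

*Proof.* We check the hypothesis of Lemma 3. Let $u\in U_i$. If the machine reconstructs $u\oplus e_i$ from $u$, then unit $i$ is unstable at $(u,h(u))$.

Suppose instead that it corrects single errors by descent. The state $(u,h(u))$ is a cue state with no unstable hidden unit. Every descent from it must reach $u\oplus e_i$, so some visible unit $j$ is unstable.

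Assume $j\ne i$, so that $j\in J(i,t)$ for some $t\ge1$. Flip $j$ and then flip all unstable hidden units. Hidden units do not interact, so the result is a cue state of $u\oplus e_j$. This vector is adjacent to the pattern $u\oplus e_{J(i,t)}$, and the descent must end there. That contradicts the requirement for $u$. Hence $j=i$. ∎

Three comments explain the scope of the theorem.

1. **Spurious minima are allowed.** The machine is not required to store $S_n$.
2. **The growth rate is right.** Give each $s\in S_n$ a hidden unit with field $\frac32-d_H(v,s)$, and set the visible biases to zero. Within distance one of $s$ only this unit is on, and it drives $v$ to $s$. So the least width for either task is $2^{\Theta(n)}$.
3. **An adversarial order is not essential.** Consider any rule that sets $h=h(v)$ and then flips one unstable visible unit, chosen as a function of $v$. If iterating this rule corrects single errors, the same proof applies.

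## 6 Valleys of the two-layer RBM architecture

### 6.1 Computing by descent

A relaxed single hidden layer is determined by $v$, apart from ties. Two hidden layers can hold each other in place, and so can serve as working memory.

A *program* $P$ on binary registers $z_1,\dots,z_r$ is a list of assignments. Each assignment sets one register to the truth value of a linear inequality in the other registers. Boolean gates, copying and clearing each take $O(1)$ assignments. We write $P^T$ for $T$ consecutive runs of $P$.

**Theorem 2 (Programs as valleys).** *Let $P$ have at most $L$ assignments on $r\ge n$ registers, and let $Z\subseteq\{0,1\}^r$ be defined by at most $L$ linear inequalities. Let $T$ be a power of two such that $P^T(v,0)\in Z$ for all $v\in\{0,1\}^n$. Then there is a two-layer RBM with $M=O(r+L+\log T)$ units and the following properties.*

*(a) It has exactly one inherent structure for each $z\in Z$, and no others. The visible part of this structure is $(z_1,\dots,z_n)$.*

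*(b) Every descent from the cue state of $v$ ends at the inherent structure of $P^T(v,0)$, after $O(TM^2)$ flips.*

*Proof.* See Supplementary material, Section E.

**Theorem 3 (Lean machines for $S_n$).** *For all large odd $n$:*

*(a) A lean two-layer RBM stores $S_n$ and corrects single errors by descent. Every descent from a cue state has $O(n^5)$ flips.*

*(b) A lean two-layer RBM with integer weights of polynomial size corrects single errors in $S_n$ by reconstruction. When its energy is multiplied by $\beta\to\infty$, its visible marginal tends to the uniform distribution on $S_n$.*

*Proof.* See Supplementary material, Section F.

For both tasks, therefore, two layers need only $O(n^2)$ parameters and one layer needs $2^{\Theta(n)}$.

### 6.2 Design for arbitrary patterns under a budget

The set $S_n$ has algebraic structure. We now consider patterns with none.

**Theorem 4 (Cube-root law).** *Let $n$ be large and $n\le k\le2^{n/9}$.*

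*(a) Every set of $k$ patterns is stored with perfect recall by a two-layer RBM with $O(n+(kn)^{1/3})$ units. Descents from cue states have length polynomial in $k$.*

*(b) Some set of $k$ patterns cannot be stored by any Boltzmann machine, of any depth, unless it has $\Omega(n+(kn)^{1/3})$ units.*

*(c) For some set of $k$ patterns, every single-layer RBM with perfect recall has $\Omega(k/\log k)$ hidden units.*

*Proof.* See Supplementary material, Section G.

Taking $k=n^2$ gives a rigorous counterpart, up to a logarithm, of the saving from $n^3$ to $n^2$ parameters proposed in [1].

**Corollary 1.** *A lean two-layer RBM with $O(n^2)$ parameters stores any $n^2$ patterns with perfect recall. A single layer can need $\Omega(n^3/\log n)$ parameters for the same task.*

The machines of Theorems 3(a) and 4(a) use high-precision weights. The lower bounds grant unlimited precision to their competitors.

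**Table 1.** Number of units required.

| Task | One hidden layer | Two hidden layers |
|---|---|---|
| Correct single errors in $S_n$ | $2^{\Theta(n)}$ | $\Theta(n)$ |
| Store any $n^2$ patterns with perfect recall | $\Omega(n^2/\log n)$ | $\Theta(n)$ |
| Store any $k$ patterns with perfect recall | $\Omega(k/\log k)$ | $\Theta(n+(kn)^{1/3})$ |

## 7 Conclusion

The inherent structure formalism establishes a need for layering once valleys are taken into account. Valleys of radius one already force a single layer to be exponentially wider than two, with no restriction on weights. For arbitrary patterns, two layers use the optimal number of units up to a constant factor. We have not proved an exponential separation for approximating visible marginals to constant error with unrestricted weights. Our argument uses the conditional distributions of the machine, which the marginal does not determine.

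# Supplementary material

## A Preliminary Facts and Notations

1. If $H$ is a halfspace in the variables $(x,y)$, its sections $H_x=\{y:(x,y)\in H\}$ are totally ordered by inclusion.
2. For fixed $a_1,\dots,a_K\in\mathbb R^d$, there are at most $(K+1)^d$ sets of the form $\{j:\langle w,a_j\rangle>0\}$. This is Sauer's lemma [20] for a class of VC dimension at most $d$.
3. For bits $a,b$, the equation $a+b=2c+d$ has the unique binary solution $c=ab$, $d=a\oplus b$.
4. A two-layer RBM is a bipartite network. *Side A* consists of $v$ and $g$, and *side B* consists of $h$.

Symbols introduced within a proof are local to it.

## B Proof of Lemma 1

The expression $x_t+2y_t+x_ty_t$ takes the four values $0,1,2,4$, which are distinct modulo $p$. Any six columns of the matrix $(t^d)_{1\le d\le6,\,1\le t\le\ell}$ are independent modulo $p$, by the Vandermonde determinant. So distinct points of $\bigcup_iU_i$ differ in at least seven pairs of coordinates. The sets $U_i$ are disjoint because $p>2\ell$.

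Patterns arising from different points $u$ are therefore at distance at least $7-2-2=3$. Patterns arising from the same $u$ are at distance $|J(i,t)|+|J(i,t')|\ge3$.

For the certificate, encode $i$ and $t$ by binary vectors $\iota$ and $\tau$ with $\sum_j\iota_j=\sum_t\tau_t=1$. The vector $\epsilon=e_{J(i,t)}$ is given by
$$\epsilon_j=\tau_0\iota_j+\tau_{\lceil j/2\rceil}(1-\iota_j)\quad(j\le2\ell),\qquad \epsilon_n=\sum_{j\le2\ell}\tau_{\lceil j/2\rceil}\iota_j .$$
By Fact 3, $O(n)$ linear equations and auxiliary bits define $\epsilon$, the vector $u=v\oplus\epsilon$, and the products $u_{2t-1}u_{2t}$. Add the equation $u_n=0$.

Reduce the coefficients $t^d$ modulo $p$. Each of the seven checksum conditions then becomes one integer equation, with a quotient written in $O(\log n)$ bits. The residue in the seventh is $\sum_jj\iota_j$.

All auxiliary bits are determined by $(v,i,t)$. By the first part, a pattern $v$ determines $(i,t)$. ∎

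The auxiliary bits can also be computed from $(v,i,t)$ by $O(n)$ assignments. For the quotients, use long division with one inequality per bit.

## C Proof of Lemma 2

We first treat rectangles. Let $\omega=e^{2\pi\sqrt{-1}/p}$. For $\lambda\in\mathbb F_p^7$ put $P_\lambda(t)=\sum_{d=1}^7\lambda_dt^d$. Then
$$p^7\,\mathbf 1_{U_i}(x,y)=\sum_{\lambda}\omega^{-\lambda_7i}\prod_{t=1}^{\ell}\omega^{P_\lambda(t)(x_t+2y_t+x_ty_t)} .$$
The term $\lambda=0$ contributes $\mu(R)$ to $\nu_i(R)$.

For $\lambda\ne0$, view the product as a matrix indexed by $x$ and $y$. It is a Kronecker product of $2\times2$ matrices. Up to diagonal unitary factors, the $t$-th is
$$\begin{pmatrix}1&1\\1&\omega^{a}\end{pmatrix},\qquad a=P_\lambda(t).$$
Representing $a$ in $(-p/2,p/2)$, this matrix has operator norm
$$\sqrt{2+|1+\omega^a|}=2\cos\frac{\pi a}{2p}.$$
So the term $\lambda$ contributes at most $\prod_t\cos(\pi P_\lambda(t)/2p)$ in absolute value.

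The polynomial $P_\lambda$ is nonconstant, so it takes each value at most seven times. Hence $|P_\lambda(t)|\le\ell/56$ for at most $\ell/4+7\le\ell/2$ values of $t$. For the others, $|P_\lambda(t)|/p\ge1/336$, because $p\le6\ell$. Therefore, for large $n$,
$$|\nu_i(R)-\mu(R)|\le p^7\cos(\pi/672)^{\ell/2}\le2^{-c_0n},$$
where $c_0\in(0,\frac12]$ is an absolute constant.

Now let $H$ be a halfspace and put $Q=2^{\lfloor c_0n/2\rfloor}$. By Fact 1 we can order the rows $x$ so that the sections increase. Cut this order into $Q$ groups of equal size. Replacing each section by the smallest, or the largest, in its group gives sets $H^-\subseteq H\subseteq H^+$. Each is a disjoint union of $Q$ rectangles, and $\mu(H^+\setminus H^-)\le1/Q$ by telescoping.

Applying the rectangle bound to $R\cap H^-$ and $R\cap H^+$ proves the lemma with $\eta=1/Q+Q\,2^{-c_0n}$. ∎

## D Proof of Lemma 3

We may assume $m\ge1$. Work on the face $v_n=0$ with coordinates $\sigma_i=2v_i-1$ for $i\le2\ell$. Let $f(\sigma)\in\mathbb R^{2\ell}$ be the vector of visible fields at $(v,h(v))$. The hypothesis says that
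$$\sigma_if_i(\sigma)<0\qquad\text{for all }\sigma\in U_i.\tag{1}$$

**Step 1: orienting the hidden units.** Let $w_j\in\mathbb R^{2\ell}$ hold the weights between hidden unit $j$ and these coordinates. The unit is on exactly when $\langle w_j,\sigma\rangle>\theta_j$, for some real $\theta_j$. When on, it adds $w_j$ to $f$.

If $\theta_j<0$, rewrite its contribution as
$$w_j+(-w_j)\,\mathbf 1[\langle-w_j,\sigma\rangle\ge-\theta_j].$$
Absorb the constant term into the bias and rename $(-w_j,-\theta_j)$ as $(w_j,\theta_j)$. We obtain
$$f(\sigma)=a+\sum_{j=1}^m w_j\mathbf 1_{H_j}(\sigma),$$
where $H_j$ is $\{\langle w_j,\sigma\rangle>\theta_j\}$ or $\{\langle w_j,\sigma\rangle\ge\theta_j\}$, and every $\theta_j\ge0$. In particular,
$$\langle w_j,\sigma\rangle\ge0\quad\text{on }H_j.\tag{2}$$

**Step 2: removing rarely active units.** Put $\delta=1/(32m)$. Start with $R=X\times Y$ equal to the whole face. While some $j$ satisfies $0<\mu(R\cap H_j)\le\delta^2$, do the following.

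- Delete from $X$ the rows whose section of $R\cap H_j$ has measure greater than $\delta$. These rows have measure at most $\delta$.
- Delete from $Y$ the union of the remaining sections. By Fact 1 this union is one of the sections, so it has measure at most $\delta$.
- Delete the negatives of all deleted rows and columns.

After this, $R\cap H_j$ is empty and stays empty. So there are at most $m$ rounds, and each of $X,Y$ loses measure at most $2m\delta=1/16$. The final rectangle satisfies
$$R=-R,\qquad\mu(R)\ge\tfrac78 .$$
Call $j$ *live* if $H_j$ meets $R$. Every live $j$ has $\mu(R\cap H_j)>\delta^2$. Let $w$ be the largest value of $\|w_j\|_\infty$ over live $j$, or $0$ if no unit is live.

**Step 3: the mean radial field is small.** Fix $i$. The sets $R^\pm=R\cap\{\sigma_i=\pm1\}$ are rectangles of measure at least $7/16>\eta$. By Lemma 2, both meet $U_i$. By (1), $f_i$ takes both signs on $R$. Since $|f_i-a_i|\le mw$ on $R$, we get $w>0$ and $|a_i|\le mw$.

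Apply Lemma 2 to $R^\pm$ and to $R^\pm\cap H_j$ for each live $j$. This gives
$$\Big|\int_R\sigma_if_i\,d\mu-\int_R\sigma_if_i\,d\nu_i\Big|\le2\eta\,(|a_i|+mw)\le4\eta mw .$$
The second integral is at most $0$ by (1). Summing over $i$,
$$\int_R\langle\sigma,f\rangle\,d\mu\le4n\eta mw.\tag{3}$$

**Step 4: the mean radial field is large.** Since $R=-R$, the term $\langle\sigma,a\rangle$ integrates to zero. Hence
$$\int_R\langle\sigma,f\rangle\,d\mu=\sum_j\int_{R\cap H_j}\langle w_j,\sigma\rangle\,d\mu .$$
Every summand is nonnegative by (2). Keep only a live $j$ with $\|w_j\|_\infty=w$.

If $\theta_j\ge w$, this summand is at least $w\delta^2$.

If $\theta_j<w$, then $H_j$ contains the event $\langle w_j,\sigma\rangle\ge w$. This event has measure at least $1/4$. Indeed, a largest coordinate contributes $+w$ with probability $1/2$, and independently the rest contribute a nonnegative sum with probability at least $1/2$. At least $1/8$ of this measure lies in $R$, so the summand is at least $w/8\ge w\delta^2$.

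In both cases (3) gives $w\delta^2\le4n\eta mw$. Dividing by $w>0$ yields $m^3\ge1/(4096\,n\eta)$. ∎

## E Proof of Theorem 2

We say that a unit *wants* to be on if its field is positive, and off if its field is negative.

### E.1 Reading a unit without disturbing it

Take a bipartite network with $M$ ordered units, integer parameters and fields $I_u$. Give each unit $u$ a *condition*: a linear inequality in earlier units of the opposite side. Where we specify none, the condition is constantly false. We claim that the parameters can be perturbed so that no field is ever zero and

> $u$ wants to be on exactly when $I_u>0$, or when $I_u=0$ and its condition holds.

Write the condition as $\psi_u(y)>0$, where $\psi_u$ is affine and never zero on binary states. Choose numbers $\varepsilon_u>0$ in order, subject to two requirements:

- $\varepsilon_u\max|\psi_u|\le1/4$;
- the coefficient of each earlier unit $u'$ in $\varepsilon_u\psi_u$ is less than $\varepsilon_{u'}\min|\psi_{u'}|/M$ in absolute value.

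Add $-\sum_u\varepsilon_uy_u\psi_u(y)$ to the energy. The network stays bipartite. The field of $u$ becomes $I_u+\varepsilon_u\psi_u$, plus terms from later units whose total is less than $\varepsilon_u\min|\psi_u|$ in absolute value. This proves the claim. Below we specify only integer fields and conditions.

### E.2 Chains

A chain executes a list of instructions of two kinds.

- **Add** a fixed integer vector $\gamma$ to the fields of earlier units on one side.
- **Wait** until a linear inequality in earlier units on one side holds.

The chain has units $d_1,\dots,d_K$, one per instruction. Odd units lie on side B and even units on side A. Insert blank instructions (adding zero) so that each unit lies opposite the units it concerns, $K$ is even, and the last instruction is blank.

For a wait, put $\lambda_t=0$ and let the inequality be the condition of $d_t$. For an addition, couple $d_t$ with weights $\gamma$ to the units $y$ concerned, and put $\lambda_t=\gamma^Ty+\|\gamma\|_1+1\ge1$. Let the integer $\Lambda$ exceed all possible values of all $\lambda_t$. With $d_0=1$ and $d_{K+1}=0$, give $d_t$ the field
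$$t\Lambda(d_{t-1}-1)+(t+1)\Lambda d_{t+1}+\lambda_t .$$
These couplings are symmetric. When later chains add no net field, the following rules hold.

- If $d_{t+1}$ is on, then $d_t$ wants to be on.
- If both neighbours are off, then $d_t$ wants to be off.
- If only $d_{t-1}$ is on, then $d_t$ wants to be on, unless it is a wait whose inequality fails.

Thus a chain started at zero turns on in order, provided each awaited inequality stays true until the next unit turns on. In a stable state, its on-units form an initial segment. This segment is either the whole chain or is followed by a failing wait.

### E.3 The machine

**Registers.** Register $i$ is a pair of units, $z_i$ on side A and $z_i'$ on side B, with fields $2z_i'-1$ and $2z_i-1$. The visible units are $z_1,\dots,z_n$.

**Assignments.** Consider an assignment to register $i$. For $b\in\{0,1\}$ create a *sensor* $\xi^b$ on side B and an *actuator* $\zeta^b$ on side A, with fields
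$$I_{\xi^b}=6\zeta^b-7,\qquad I_{\zeta^b}=6\xi^b-3+2(2b-1)z_i' .$$
The condition of $\xi^b$ is that the assigned value, computed from $z$, equals $b$.

An actuator always wants to copy its sensor. When on, $\zeta^b$ adds $2(2b-1)$ to the field of $z_i'$, which overrides the pull of $z_i$. A sensor wants to be off unless it is enabled by adding $7$ to its field.

**Checkers.** Fix $z^*\in Z$ and put $\kappa=2r+1$. For each inequality defining $Z$, create a *checker* on side B whose condition is that $z$ violates it. Create one more with condition $d_H(z,z^*)\le0$. Add an *alarm* $\alpha$ on side A.

Each checker $\chi$ has field $2\kappa\alpha-(2\kappa+1)$. The alarm has field
$$2\kappa\sum\chi-\kappa+\sum_i2(2z_i^*-1)z_i' .$$
The alarm wants to be on exactly when some checker is on. When on, it drives the registers to $z^*$. A checker wants to be off unless it is enabled by adding $2\kappa+1$ to its field.

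**The chain $C_0$.** For each assignment of $P$ in turn, $C_0$ has these instructions.

1. Add $7$ to both sensors.
2. Wait for $z_i+\zeta^0\ge1$, then for $1-z_i+\zeta^1\ge1$.
3. Add $-7$ to both sensors.
4. Wait until both sensors are off, then until both actuators are off.

**The chains $C_e$, for $1\le e\le\log_2T$.** Let $A_e$ be the side-A units of $C_0,\dots,C_{e-1}$. Let $B_e$ be their side-B units together with all sensors. Let the integer $R_e$ exceed the sum of the absolute values of all integer parameters introduced so far. To *hold* a set is to add $-R_e$ to its fields, and to *release* it is to add $R_e$. The instructions of $C_e$ are as follows.

1. Wait until the last unit of $C_{e-1}$ is on.
2. Hold $B_e$, then hold $A_e$.
3. Wait until all of $B_e$ is off, then until all of $A_e$ is off.
4. Release $A_e$, then release $B_e$.
5. Wait until the last unit of $C_{e-1}$ is on.

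**The final chain.** With $e=\log_2T+1$, this chain performs items 1 and 2 of the list for $C_e$ and then enables the checkers.

The machine has $M=O(r+L+\log T)$ units.

### E.4 Inherent structures

Consider a stable state. We first show that the final chain is entirely on. Its only wait is its first instruction, so otherwise it is entirely off. Suppose this is the case. Then the checkers and the alarm are off.

We claim, by induction on $e$, that $C_e$ is entirely on whenever all later chains add zero net field. It suffices to show that $C_e$ cannot stop at a failing wait.

Let $e=0$. At the waits in item 4, all sensors are disabled. They and their actuators are therefore off, and the waits succeed.

At the waits in item 2, only the two sensors of the current assignment are enabled. One has a true condition, so it is on, and so is its actuator. If $\zeta^0=0$, then $\zeta^1$ is the only active actuator, which forces $z_i'=z_i=1$. If $\zeta^1=0$, then likewise $z_i=0$. So both waits succeed.

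Let $e\ge1$. At the waits in items 1 and 5, $C_e$ adds zero net field. They succeed by the induction hypothesis. At the waits in item 3, both sets are held, so they are off. This proves the claim.

It follows that $C_{\log_2T}$ is entirely on. Then the first unit of the final chain is unstable, a contradiction.

So the final chain is entirely on. All other chains, all sensors and all actuators are off, and the checkers are enabled. There are two cases.

- If the alarm is on, then all checkers are on and $z=z'=z^*$.
- If the alarm is off, then all checkers are off and $z=z'\in Z\setminus\{z^*\}$.

Conversely, the fields given above show that each of these states is stable. No field is zero, so each is an inherent structure. This proves (a).

### E.5 Descents

Start with $z=z'$, and with the sensors, actuators, checkers, alarm and $C_0,\dots,C_e$ all off. Suppose each later chain adds zero net field and is waiting for its predecessor to finish, apart from blank instructions. We claim that every descent reaches a state with the following properties:

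- the registers hold $P^{2^e}(z)$ on both sides;
- the sensors and actuators are off;
- $C_0,\dots,C_e$ are entirely on.

Moreover, the last unit of $C_e$ is the last of these units to flip.

For $e=0$, consider one assignment, with value $b$. Its inequality does not involve register $i$, and no other register can move. Once the sensors are enabled, only $\xi^b$ turns on, followed by $\zeta^b$. If register $i$ differs from $b$, then $z_i'$ flips next and $z_i$ after it.

The inequalities in item 2 stay true once satisfied, until the sensors are disabled. They can both be passed only when $z_i=z_i'=b$. Items 3 and 4 then turn the sensor and actuator off, and the two halves of the register hold each other at $b$. So $C_0$ executes $P$.

For $e\ge1$, the induction hypothesis gives the first $2^{e-1}$ runs while $C_e$ waits at item 1. The set $B_e$ contains the sensors and is held before any lower chain unit turns off. So the sensors and actuators stay off during the reset, and the registers do not move. Held units can only turn off, so the waits in item 3 stay true once satisfied.

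Releasing $A_e$ changes nothing, since the chain neighbours of its units are off. Releasing $B_e$ restores the starting conditions for $C_{e-1}$. A second use of the induction hypothesis completes the claim.

The cue state of $v$ is the starting state with $z=z'=(v,0)$, after the first, blank, unit of $C_0$ has turned on. So every descent computes $P^T(v,0)\in Z$. The final chain then turns off the other chains, leaving the registers unchanged, and enables the checkers. If $z\ne z^*$, no checker fires. If $z=z^*$, the alarm and all checkers turn on, and the registers again stay fixed.

Each run of $C_0$ takes $O(M)$ flips. During a reset, each unit of $B_e$ flips at most once. Each unit of $A_e$ flips at most once between consecutive flips on side B. A reset therefore takes $O(M^2)$ flips. There are $O(T)$ runs and resets, which proves (b). ∎

## F Proof of Theorem 3

**(a)** Let $Z$ consist of the certificates of Lemma 1, padded with zeros in $O(n)$ work registers. It is defined by $O(n)$ inequalities.

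The program keeps a counter modulo a power of two $T=O(n^3)$. The counter enumerates all triples $(i,t,j)$ with $1\le i\le2\ell$, $0\le t\le\ell$ and $0\le j\le n$. Surplus counter values do nothing. One run has three steps.

1. Form $v\oplus e_j$, where $e_0=0$, and compute the auxiliary bits of Section B for $(v\oplus e_j,i,t)$.
2. If all the equations hold, save this certificate.
3. Increment the counter. If it wraps to zero, write out the saved certificate and clear the work registers. If none was saved, write out a fixed certificate.

This takes $O(n)$ assignments. If $v$ is within distance one of a pattern, that pattern is unique and its certificate is the output. Theorem 2 gives $M=O(n)$ units and $O(n^5)$ flips.

**(b)** Write the system of Lemma 1 as $Az=b$, where $z\in\{0,1\}^r$ begins with the pattern and $r=O(n)$. Take $m_1=m_2=r$ and set
$$Q(h,g)=(Ah-b)^T(Ag-b)+\Lambda\,d_H(h,g).$$
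Here $\Lambda$ is an integer of polynomial size that exceeds the absolute value of the first term everywhere. Then $Q=0$ if $h=g$ is a certificate, and $Q\ge1$ otherwise. Define
$$E(v,h,g)=d_H\big(v,(h_1,\dots,h_n)\big)+(n+1)\,Q(h,g).$$
Up to an additive constant, this is the energy of a two-layer RBM.

For fixed $v$, it is minimized exactly when $h=g$ is the certificate of a nearest pattern. For that $h$, the unique best visible vector is the pattern itself. The ground states are the states of energy zero, one for each pattern. This gives the limit of the marginal. ∎

## G Proof of Theorem 4

**(a)** Put $N=\max\{n,\lceil(2kn)^{1/3}\rceil\}$ and $q=\lfloor N/n\rfloor$, so that $N^2q\ge k$. Place the patterns in the first $k$ slots $(a,b,c)\in[N]\times[N]\times[q]$ in lexicographic order, and fill the other slots with zeros. Let $D_{ab}<2^N$ be the integer whose binary expansion lists the contents of the $q$ slots $(a,b,\cdot)$.

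A certificate consists of $v$, one-hot vectors $\alpha,\beta,\gamma$ for a slot, and a word $w$ of $qn$ bits with blocks $w^{(1)},\dots,w^{(q)}$. We require the slot number, which is affine in $\alpha,\beta,\gamma$, to be at most $k$. Reading bit strings as integers, we also require
$$\Big|w-\sum_bD_{ab}\beta_b\Big|\le2^N(1-\alpha_a)\quad\text{for all }a,\qquad |v-w^{(c)}|\le2^n(1-\gamma_c)\quad\text{for all }c .$$
These $O(N)$ inequalities have exactly one solution per pattern and no others. Let $Z$ be the set of solutions, padded with zeros.

The program visits the $k$ slots in turn. For each, it finds $D_{ab}$ by binary search, one bit per run. The comparison $w\le D_{ab}$ is the disjunction, over $a'\in[N]$, of
$$\sum_{b'}D_{a'b'}\beta_{b'}-w\ge2^N(1-\alpha_{a'}).$$
It therefore costs $N+1$ assignments.

When the word is complete, the program extracts block $c$. It compares the distance of this block from the cue with the best distance so far, and saves the better certificate. These operations and the counters take $O(N)$ assignments. The last run writes out the saved certificate and clears the rest. Theorem 2 with $T=O(kN)$ gives $O(N)$ units and $O(kN^3)$ flips.

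**(b)** Consider machines with $M\ge n$ units in total. The energy change on flipping a given unit is linear in its at most $M$ parameters. By Fact 2, there are at most $(2^M+1)^M$ possibilities for the set of states at which this change is positive. So these machines store at most $(2^M+1)^{M^2}$ different sets. Machines with at most $M$ units thus store $2^{O(M^3)}$ sets. Since $\binom{2^n}{k}\ge2^{kn/2}$, some set needs $M=\Omega((kn)^{1/3})$.

**(c)** Write $n=8r+2+3e$ with $0\le e\le7$, and put $q=r+1$ and $d=2r+e$. Split the coordinates into an address block of length $d$, a data block of $q$ pairs, and two padding blocks of length $d$.

Let $K=\lfloor(k-3)/2\rfloor$. Since $K\le2^r\le\binom dr$, we can fix distinct addresses $c_1,\dots,c_K$ of weight $r$. Choose data strings $s_1,\dots,s_K$ in which every pair is $01$ or $10$. There are $2^{Kq}$ choices. Writing $\bar s_a$ for the complement of $s_a$, take the patterns
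$$(c_a,s_a,\mathbf1,\mathbf0),\qquad(c_a,\bar s_a,\mathbf0,\mathbf1)\qquad(a\le K),$$
together with three *decoys*
$$(\mathbf1,\mathbf1,\mathbf0,\mathbf0),\qquad(\mathbf0,\mathbf0,\mathbf1,\mathbf0),\qquad(\mathbf0,\mathbf0,\mathbf0,\mathbf1).$$
If $k$ is even, add the all-ones vector.

Consider the $Kq$ cues $t_{a,i}=(c_a,e_{2i-1},\mathbf0,\mathbf0)$, which do not depend on the data. Put $D=d+q$. Each decoy is at distance exactly $D$ from $t_{a,i}$. Of the two patterns with address $c_a$, the one whose $i$-th data pair is $10$ is at distance $D-1$. Call it the *winner*. Every other pattern is at distance more than $D$.

Every flip of $t_{a,i}$ moves it closer to some decoy. So after a flip away from the winner, the winner is no longer a nearest pattern. Now take a single-layer machine with perfect recall. As in the proof of Theorem 1, some visible unit is unstable at $(t_{a,i},h(t_{a,i}))$, and every unstable unit moves the cue towards the winner. Let $\chi(a,i)$ be the first unstable unit.

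The winner agrees with the cue on the address and on pair $i$. This leaves two cases.

- If $\chi(a,i)$ lies in a padding block, it identifies the winner, and so determines pair $i$ of $s_a$.
- If it lies in a data pair $i'\ne i$, it determines pair $i'$ of the winner. It therefore tells whether pairs $i$ and $i'$ of $s_a$ are equal.

For fixed $a$, join $i$ to $i'$ in the second case. Each component of this graph allows at most two assignments of its pairs, and a component with one vertex allows only one. So $\chi$ leaves at most $2^{q/2}$ choices for each $s_a$. As the data vary, at least $2^{Kq/2}$ different functions $\chi$ must occur.

On the other hand, apply Fact 2 on the $Kq$ cues, first to each hidden unit and then to each visible unit. Machines with at most $m$ hidden units give at most
$$(Kq+1)^{m(n+1)+n(m+1)}$$
functions $\chi$. Since $q=\Theta(n)$, $K=\Theta(k)$ and $k\ge n$, some choice of data requires $m=\Omega(k/\log k)$. ∎
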